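# Equivariant Structural Embeddings Need Almost Linear Length to Count Substructures of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Precomputed structural embeddings let a cheap graph neural network (GNN) count substructures that would otherwise require an expensive one. We ask how long a permutation-equivariant embedding must be if it is to serve all substructures up to a given size. We work with graphs of maximum degree 3 and at most $n$ nodes.

For every $\varepsilon>0$ and every fixed $q$, there is a constant $C$ such that, for large $n$, an embedding of $q$-tuples needs $n^{1-\varepsilon}$ bits **per tuple** to let a fixed-order GNN count, or even detect, all connected substructures with at most $(\log n)^C$ nodes. The precomputation may take unlimited time. The order of the GNN may also be any fixed power of $\log n$, at the price of a larger $C$. The bound is nearly tight: $O(n\log n)$ bits per node suffice for all connected substructures, and $n^{o(1)}$ bits suffice for those with $o(\log n)$ nodes.

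For orders $m=2^e-1$, we also show that an edge embedding that gives $m$-WL the power of $(m+c)$-WL, for an absolute constant $c$, needs $\Omega((\log n)^{m-2})$ bits when $m\ge3$ is fixed. It needs $n^{\Omega(1)}$ bits when $m$ is polylogarithmic and at least $(\log n)^{1+\Omega(1)}$.

## 1 Introduction

Message Passing Neural Networks (MPNNs) are efficient, but their representation power is bounded by the Weisfeiler-Leman (WL) test [2, 3], and they cannot count triangles [4]. Subgraph GNNs and higher-order GNNs count more substructures at a much higher cost.

Yan et al. [1] proposed to pay this cost once. Their model, ESC-GNN, attaches to each edge a precomputed vector of distance and degree statistics, and then runs an MPNN on the input graph. Earlier models store the counts of a chosen list of substructures [5, 6]. The embedding of ESC-GNN is instead meant to be general: one short vector should serve many substructures that need not be selected in advance. Yan et al. prove this for several small substructures.

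This leads to a question about the approach as a whole: can a precomputed embedding be **both short and general**? We split it into two sub-questions.

1. How many bits are needed to count all connected substructures with at most $k$ nodes?
2. How many bits are needed for a GNN to reach the power of a GNN of slightly higher order?

A direct counting argument gives no useful answer. A graph of bounded degree is described by $O(n\log n)$ bits, which is only $O(\log n)$ bits per edge. On a graph without nontrivial automorphisms, an embedding can number the nodes canonically and write the two endpoint numbers on each edge. An embedding of pairs or triples has far more entries than the graph has bits. One may therefore expect short embeddings to suffice, particularly for small substructures.

We show that they do not. Our contributions, all for graphs of maximum degree 3, are the following.

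(1) Detecting all connected substructures of a suitable polylogarithmic size requires $n^{1-\varepsilon}$ bits per entry (Theorem 4.2). This is almost the cost of copying the whole graph into every entry. The bound covers equivariant embeddings of any fixed arity, backbones of polylogarithmic order, and randomly chosen equivariant embeddings with bounded error.

(2) For orders $m=2^e-1$, we bound from below the length of an edge embedding that gains a constant number of WL orders (Theorem 4.4). The bound is $\Omega((\log n)^{m-2})$ for fixed $m$, and polynomial in $n$ for polylogarithmic $m\ge(\log n)^{1+\eta}$.

(3) We prove both results by placing a locally decodable code inside a very symmetric graph (Section 5). Small substructures reveal the message bits one at a time, while equivariance forces the embedding to use only a few distinct entries.

## 2 Related Works

### 2.1 Representation power of GNNs

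Fürer [9] and Arvind et al. [10] studied which substructures WL can count. The answer for each order is now known [11, 12]. Subgraph GNNs are bounded by WL of a corresponding order [1, 14], and the counting power of several of them has been characterized [13]. These results concern fixed models. They do not apply once arbitrary precomputation is allowed, since it can supply any single count.

### 2.2 Positional/Structural encodings and their cost

Known encodings include substructure counts [5], homomorphism counts [6, 7] and pairwise distances [8]. The closest lower bound that we know is due to Tahmasebi et al. [15]. It bounds the number of subgraphs needed by a model that counts substructures by aggregating subgraph encodings.

Other works study communication in MPNNs [16], the size of symmetric circuits [18], and the number of parameters of invariant networks [19]. We bound the length of a single entry, and charge nothing for computing or processing the entries. Random hashing lets an MPNN simulate 1-WL with short messages [17]. Theorem 4.2 shows that it gives no comparable saving for detecting substructures.

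### 2.3 Techniques

Our graphs encode linear equations in the manner of Cai, Fürer and Immerman [20] and Atserias et al. [21]. The indistinguishability proof is a form of Hella's bijective game [22].

Decoding a polynomial along lines is the classical construction of locally decodable codes [23, 24]. Codes defined by their restrictions to lines appear in [25], and versions with weighted degrees and curves appear in [26]. The last step of the main proof is the standard entropy bound for random access codes [27]. What we add is a way to combine these tools so that the graph has few orbits on tuples *for every message*.

## 3 Preliminaries

Graphs are finite, simple and have no attributes. Let $\mathcal G_n$ be the class of graphs with at most $n$ nodes and maximum degree at most 3. A substructure *occurs* in $G$ if it is isomorphic to a subgraph of $G$, not necessarily induced. Logarithms have base 2.

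**Definition 3.1.** An *embedding of arity $q$ and length $B$* assigns a string $s_G(\vec v)\in\{0,1\}^B$ to each $G\in\mathcal G_n$ and each $\vec v\in V(G)^q$. It must be *equivariant*: $s_{G'}(\pi\vec v)=s_G(\vec v)$ for every isomorphism $\pi:G\to G'$. An *edge embedding* has arity 2 and is zero on pairs of distinct non-adjacent nodes.

The embedding may depend on $n$ and on the whole graph. Smaller arities are included by repeating entries.

We use the convention of [1] for $m$-WL, in which 2-WL has the power of color refinement. Let $m\ge\max(q,2)$. The initial color of an $m$-tuple records the equalities and adjacencies among its entries, and the embedding of every $q$-tuple formed from its entries. In each iteration, the new color of $\vec v$ consists of its old color and $m$ multisets. The $i$-th multiset contains the old colors of the tuples obtained by replacing $v_i$ with each node of the graph.

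**Definition 3.2.** An *order-$m$ model* with embedding $s$ is any function of the resulting color histograms. These models *count* $S$ if one of them outputs the number of copies of $S$ on every graph in $\mathcal G_n$. They *detect* $S$ if one of them outputs whether $S$ occurs.

Equivalently, counting means distinguishing any two graphs with different counts, as in [1, 4]. Counting implies detection. ESC-GNN is an order-2 model with an edge embedding. A graph transformer with node states and equivariant pairwise encodings is an order-2 model with an embedding of arity 2.

A *randomized scheme* for a set of substructures is a probability distribution over choices of an embedding and of a model $f_S$ for each substructure $S$. It *detects* the set if, for every $G$ and $S$, the output $f_S(G)$ is correct with probability at least $2/3$. Each embedding in the support must be equivariant.

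## 4 Counting Power of Precomputed Embeddings

### 4.1 Counting all small substructures

Let $B_{q,m}(n,k)$ be the least length of an embedding of arity $q$ with which order-$m$ models count all connected substructures with at most $k$ nodes on $\mathcal G_n$.

**Upper bound.** One can always store the entire rooted subgraph.

**Proposition 4.1.** $B_{q,m}(n,k)=O(p\log p)$, where $p=\min(n,2^k)$.

*Proof.* Store at each node $v$ the isomorphism type of its rooted $k$-hop subgraph. This subgraph has $O(p)$ nodes and edges. It determines the number of copies of $S$ that contain $v$. Sum these numbers over $v$ and divide by $|V(S)|$. ∎

**Lower bound.** Our main theorem says that this is nearly optimal already at polylogarithmic size. The proofs of the remaining theorems and lemmas are in the appendix.

**Theorem 4.2.** *For all $\varepsilon>0$, $q\ge2$ and $A\ge1$, there is a constant $C$ such that the following holds for all sufficiently large $n$. Let $q\le m\le(\log n)^A$. Suppose a randomized scheme with arity $q$, length $B$ and order $m$ detects all connected substructures with at most $(\log n)^C$ nodes on $\mathcal G_n$. Then*
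$$B\ge n^{1-\varepsilon}.$$
*In particular, $B_{q,m}(n,(\log n)^C)\ge n^{1-\varepsilon}$.*

The dependence of $C$ on $A$ is necessary, because $m$-WL counts substructures with at most $m$ nodes without any embedding. Together, the two bounds locate the transition from short embeddings to almost linear ones at polylogarithmic size.

**Corollary 4.3.** *Fix $m\ge q\ge2$. If $k=o(\log n)$, then $B_{q,m}(n,k)\le n^{o(1)}$. If $k=(\log n)^{\omega(1)}$, then $B_{q,m}(n,k)=n^{1\pm o(1)}$.*

### 4.2 Replacing orders by an embedding

A subgraph GNN rooted at $k$-tuples gains at most $k$ orders over its $m$-WL backbone [1]. ESC-GNN seeks part of such a gain from an edge embedding. The next theorem bounds the cost of gaining a constant number of orders in full.

**Theorem 4.4.** *There is an absolute constant $c$ with the following property. Let $m=2^e-1\ge3$. Suppose order-$m$ models with an edge embedding of length $B$ distinguish every two graphs in $\mathcal G_n$ that $(m+c)$-WL distinguishes without an embedding. Then, for sufficiently large $n$:*

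1. *if $m$ is fixed, then $B=\Omega((\log n)^{m-2})$;*
2. *if $(\log n)^{1+\eta}\le m\le(\log n)^A$ for fixed $\eta>0$ and $A$, then $B\ge n^{\eta/(5(1+\eta))}$.*

## 5 Symmetric Graphs with Many Substructures

We construct a graph $X_\theta$ for each long bit string $\theta$. Each bit of $\theta$ will be the parity of a function over a small grid. The symmetries of the construction will move these grids around while preserving their parities.

### 5.1 A symmetric locally decodable code

**Lemma 5.1.** *Let $q,r\ge2$ and $t\ge1$. Put $w=q^{t-1}$, let $Q>w$ be a power of two, and put*
$$\Delta=\left\lfloor\frac{Q-1}{w}\right\rfloor,\qquad N=\binom{rt-1+\Delta}{\Delta}.$$
*There are a set $\Omega$ of size $Q^{rt}$, a transitive 2-group $U$ of permutations of $\Omega$, a set $\mathcal L$ of injective maps $[Q]\to\Omega$ called* curves*, and a map $\operatorname{dir}$ from $\mathcal L$ onto a set $\mathcal A\subseteq\Omega$ of size $N$, with the following properties.*

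1. *If $h\in U$ and $\gamma\in\mathcal L$, then $h\circ\gamma\in\mathcal L$ and $\operatorname{dir}(h\circ\gamma)=\operatorname{dir}\gamma$.*
2. *For each $a\in\mathcal A$ there is $\varphi_a:\Omega\to\mathbb F_2$ whose sum over a curve $\gamma$ is 1 exactly when $\operatorname{dir}\gamma=a$.*
3. *Let $\mathcal C$ be the space of functions $\Omega\to\mathbb F_2$ that sum to zero over every curve. Every $\mathbb F_2$-valued function on at most $\Delta$ points extends to a member of $\mathcal C$.*
4. *$U$ has at most $\kappa=(qtQ^r)^q$ orbits on $\Omega^q$.*
5. *$|\mathcal L|\le N|\Omega|^w$.*

Fix $j\ge2$. For a message $\theta\in\mathbb F_2^{\mathcal A^j}$, define $b_\theta:\Omega^j\to\mathbb F_2$ by
$$b_\theta(g)=\sum_{a\in\mathcal A^j}\theta_a\prod_{i=1}^j\varphi_{a_i}(g_i).$$
If the curves $\gamma_1,\dots,\gamma_j$ have directions $a_1,\dots,a_j$, then property 2 gives
$$\sum_{\nu\in[Q]^j}b_\theta\big(\gamma_1(\nu_1),\dots,\gamma_j(\nu_j)\big)=\theta_a.\tag{1}$$

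### 5.2 Framework of the construction

For any $b:\Omega^j\to\mathbb F_2$, we build a graph that encodes a linear system. Its unknowns are $y_1(g),\dots,y_j(g)$ for $g\in\Omega^j$. Its equations say that $\sum_i y_i(g)=b(g)$, and that $y_i$ sums to zero along every curve in coordinate $i$. Each unknown appears in many equations, so we distribute it through a binary tree.

**Binary trees.** A *flag* is a pair $(\gamma,\nu)\in\mathcal L\times[Q]$. Its *point* is $\gamma(\nu)$. Put $L=\lceil\log(Q|\mathcal L|)\rceil$ and $D=2L+1$. We construct $U$-sets $F_0=\Omega,F_1,\dots,F_D$ with surjective equivariant *parent maps* $F_d\to F_{d-1}$, so that every element has at most two children.

- Give each $U$-orbit of flags a distinct name in $\{0,1\}^L$. For $d\le L$, let $F_d$ be the product of $\Omega$ and the set of length-$d$ prefixes of names. The parent map deletes the last bit.
- An orbit of flags has the form $U/K$. It maps onto $\Omega\times\{\text{its name}\}\cong U/K'$, where $K\le K'$. Since $U$ is a 2-group, there is a chain from $K'$ down to $K$ with at most $L$ steps, each of index 2. Pad it to $L$ steps by repetition. The disjoint unions of the resulting coset spaces, over all orbits, form $F_{L+1},\dots,F_{2L}$. Thus $F_{2L}$ is the set of flags.
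- Let $F_D$ be a second copy of $F_{2L}$.

The *point* of $f\in F_d$ is its ancestor in $\Omega$. Its *tag* is the last bit of its prefix if $1\le d\le L$, is $\nu$ if $d=D$ and $f=(\gamma,\nu)$, and is empty otherwise. Tags are $U$-invariant.

**Locations.** A *location* is a triple $z=(i,f,g')$ with $i\in[j]$, $f\in F_d$ and $g'\in\Omega^{[j]\setminus\{i\}}$. We call $d$ its depth. Its *base point* in $\Omega^j$ is $g'$ with the point of $f$ inserted as coordinate $i$. Its *color* is the triple consisting of $i$, $d$ and the tag of $f$. We regard colors as elements of $[T]$, where $T=j(2D+Q)$.

A *link* joins $(i,f,g')$ to the location obtained by replacing $f$ with its parent. There are also two kinds of ordered *chains*.

- The *point chain* at $g$ consists of the $j$ depth-0 locations with base point $g$, ordered by $i$. Its *target* is $b(g)$.
- A *curve chain* consists of the depth-$D$ locations $(i,(\gamma,\nu),g')$ for $\nu=1,\dots,Q$. Its target is 0.

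**The colored graph $Z_b$.** Its nodes are triples $(z,u,\sigma)$, where $z$ is a location and $u,\sigma\in\mathbb F_2$. Here $u$ stands for the value of an unknown and $\sigma$ for a partial sum. We impose two conditions:

- $\sigma=0$ if $z$ is first in its chain or lies in no chain;
- $\sigma+u$ equals the target if $z$ is last in its chain.

Nodes at linked locations are adjacent when their values $u$ agree. If $z'$ immediately follows $z$ in a chain, then $(z,u,\sigma)$ and $(z',u',\sigma')$ are adjacent when $\sigma'=\sigma+u$.

Each node takes the color of its location. Adjacent nodes have different colors, and each node has at most two neighbors of any one color. At depth $D-1$, the latter uses the fact that the last parent map is a bijection.

**Removing colors.** Let $Z$ be any colored graph with these two properties. We form an uncolored graph $Z^\sharp$ by replacing each node $x$ with the following gadget, which has $7T+4$ nodes.

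- Its *spine* has $2T+1$ triangles. The $p$-th triangle has corners $l_p,r_p,o_p$, and $r_p$ is joined to $l_{p+1}$.
- For each $p\le T$, a new node, called *port $p$*, is joined to $o_p$.
- If $x$ has color $\chi$, a leaf is joined to $o_{T+\chi}$.

For each edge $xx'$ of $Z$ with colors $\chi,\chi'$, we join port $\chi'$ of $x$ to port $\chi$ of $x'$. The graph $Z^\sharp$ has maximum degree 3.

Put $X_b=Z_b^\sharp$ and $X_\theta=X_{b_\theta}$. Every node inherits a location and a base point from its gadget. Since $U$ is transitive, the number of nodes with a given base point is at most
$$R=4j(D+1)(7T+4)\,Q|\mathcal L|/|\Omega|.\tag{2}$$
Hence $X_\theta$ has at most $|\Omega|^jR$ nodes.

**The substructures.** For $a\in\mathcal A^j$, choose curves $\gamma_i$ with directions $a_i$. For each $\nu\in[Q]^j$ and $i\in[j]$, take the depth-$D$ location
$$\big(i,\ (\gamma_i,\nu_i),\ (\gamma_{i'}(\nu_{i'}))_{i'\ne i}\big)$$
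and all its ancestors. We call this the *path of $(\nu,i)$*. These paths are disjoint because curves are injective.

Let $S_a$ be the colored graph on these locations whose edges are the links and the consecutive pairs in chains. Then $S_a^\sharp$ is connected, and
$$|V(S_a^\sharp)|=jQ^j(D+1)(7T+4).\tag{3}$$

### 5.3 Analysis of the construction

The first lemma shows that the substructures read the message.

**Lemma 5.2.** *The following are equivalent: (i) $\theta_a=0$; (ii) $S_a^\sharp$ occurs in $X_\theta$; (iii) there is a color-preserving homomorphism $S_a\to Z_{b_\theta}$.*

The second shows that a model learns nothing about the message beyond a small table of embedding values.

**Lemma 5.3.** *Let $q\le m\le\Delta$. The $q$-tuples of all the graphs $X_\theta$ can be partitioned into classes with the following properties.*

1. *Every class meets every $X_\theta$, and its tuples in $X_\theta$ lie in one orbit of $\operatorname{Aut}(X_\theta)$. Thus an embedding gives $X_\theta$ a* table *with one string per class.*
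2. *If $X_\theta$ and $X_{\theta'}$ have the same table, no order-$m$ model with this embedding distinguishes them.*
3. *There are at most $\kappa^jR^q$ classes. For $q=2$, at most $4R$ classes contain a pair of equal or adjacent nodes.*

## 6 Conclusion

A short embedding can always supply a few chosen counts. On graphs of maximum degree 3, embeddings of length $n^{o(1)}$ can even serve all connected substructures of sublogarithmic size. At polylogarithmic size this generality is lost: in the worst case, the entries must be almost as long as the input graph. Embedding tuples of any fixed arity does not avoid the bound, and neither does a backbone of any fixed order.

## A The Proof of Lemma 5.1

Let $\mathbb F$ be the field with $Q$ elements. We identify $[Q]$ with $\mathbb F$ and use two elementary facts.

- If $f\in\mathbb F[\tau]$ has degree at most $Q-1$, then $\sum_{\tau\in\mathbb F}f(\tau)$ is the coefficient of $\tau^{Q-1}$.
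- Any values on $p$ distinct points of $\mathbb F^d$ are interpolated by a polynomial of total degree at most $p-1$. Indeed, each point is separated from the others by a product of $p-1$ affine functions.

**The group.** Let $\Omega=(\mathbb F^r)^t$, and write a point as $t$ blocks $(x_1,\dots,x_t)$. Give each variable in block $\ell$ the weight $w_\ell=q^{\ell-1}$. Let $U$ consist of all maps
$$x_\ell\mapsto x_\ell+f_\ell(x_1,\dots,x_{\ell-1})\qquad(1\le\ell\le t),$$
where each coordinate of $f_\ell$ is a polynomial of weighted degree less than $w_\ell$.

These maps are permutations. Substituting one of them into a polynomial does not raise its weighted degree, so they form a group. The group contains the translations and is therefore transitive. If $h\in U$ fixes the first $\ell-1$ blocks of every point, then $h^2$ fixes the first $\ell$. Hence every element has order dividing $2^t$, and $U$ is a 2-group.

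**The curves.** Choose distinct $\alpha_0,\dots,\alpha_\Delta\in\mathbb F$, and let
$$\mathcal A=\{(1,\alpha_{i_2},\dots,\alpha_{i_{rt}}):i_2+\dots+i_{rt}\le\Delta\}.$$
This set has $N$ elements. A curve of direction $a\in\mathcal A$ is a polynomial map $\mathbb F\to\Omega$ whose block $\ell$ has degree at most $w_\ell$ and has block $\ell$ of $a$ as its coefficient of $\tau^{w_\ell}$.

The direction is well defined because $w<Q$. The first coordinate of a curve is $\tau$ plus a constant, so curves are injective.

**Properties 1 and 5.** An element of $U$ adds to block $\ell$ of a curve a polynomial in $\tau$ of degree less than $w_\ell$. This proves property 1. Each direction has $Q^{r\sum_\ell w_\ell}\le|\Omega|^w$ curves, which proves property 5.

**Property 2.** Write $\xi_1,\dots,\xi_{rt}$ for the coordinates. Consider the polynomials
$$\prod_{p=2}^{rt}\ \prod_{i<i_p}(\xi_p-\alpha_i),\qquad i_2+\dots+i_{rt}\le\Delta.$$
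Their evaluation matrix on $\mathcal A$ is triangular for the componentwise order on indices, with nonzero diagonal. So the indicator of $a$ on $\mathcal A$ is a polynomial in $\xi_2,\dots,\xi_{rt}$ of total degree at most $\Delta$. Its weighted degree is at most $\Delta w\le Q-1$.

Multiply each monomial by a power of $\xi_1$ to make its weighted degree exactly $Q-1$. The resulting polynomial $f_a$ has the same values on $\mathcal A$. For a curve $\gamma$, the polynomial $f_a(\gamma(\tau))$ has degree at most $Q-1$, and its coefficient of $\tau^{Q-1}$ is $f_a(\operatorname{dir}\gamma)$. Fix an additive map $\mu:\mathbb F\to\mathbb F_2$ with $\mu(1)=1$. Then $\varphi_a=\mu\circ f_a$ has the required sums.

**Property 3.** Interpolate the given values by a polynomial $f$ of total degree at most $\Delta-1$. Along a curve, $f$ has degree at most $(\Delta-1)w<Q-1$, so it sums to zero. The required extension is $\mu\circ f$.

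**Property 4.** Take points $x^1,\dots,x^q$ and process the blocks in order. At block $\ell$, the points have at most $q$ distinct prefixes of $\ell-1$ blocks. For each such prefix, we want the first point with that prefix to have zero in block $\ell$.

This is achieved by adding to block $\ell$ an interpolating polynomial of total degree at most $q-1$. For $\ell>1$, its weighted degree is at most $(q-1)w_{\ell-1}<w_\ell$. For $\ell=1$, a constant suffices. So the map belongs to $U$.

After all blocks are processed, $x^1=0$. Every later point copies some initial blocks from an earlier point, has one further arbitrary block, and is zero afterwards. There are at most $qtQ^r$ possibilities for each point. ∎

## B The Proof of Lemma 5.2

**(i) implies (ii).** Write $g(\nu)=(\gamma_1(\nu_1),\dots,\gamma_j(\nu_j))$. By (1), the function $\nu\mapsto b_\theta(g(\nu))$ has even weight on $[Q]^j$. The grid is connected, so this function is a sum of indicators of pairs that differ in one coordinate.

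Let $u_i$ be the sum of the pairs that differ in coordinate $i$. Then $\sum_i u_i(\nu)=b_\theta(g(\nu))$, and $u_i$ sums to zero whenever only $\nu_i$ varies.

At every location on the path of $(\nu,i)$, choose $u=u_i(\nu)$. Let $\sigma$ be the sum of the values chosen earlier in the same chain, or 0 outside chains. This selects a node of $Z_{b_\theta}$ at each location of $S_a$, and the selected nodes form a copy of $S_a$. Their gadgets form a copy of $S_a^\sharp$.

**(ii) implies (iii).** In a graph $Z^\sharp$, port $\chi'$ of a gadget of color $\chi$ can be joined to another port only if that is port $\chi$ of a gadget of color $\chi'\ne\chi$. So the ports induce a bipartite graph, and all triangles belong to spines. The only edges between distinct triangles are spine edges.

An injective homomorphism $S_a^\sharp\to X_\theta$ therefore maps each spine onto a spine, keeping or reversing the order of its triangles. The first triangle has a neighbor outside its spine and the last has none, so the order is kept.

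The only possible outside neighbor of a triangle is its port or leaf. Hence leaves go to leaves in the same position, and ports go to ports with the same number. The induced map on gadgets preserves colors and edges.

**(iii) implies (i).** The colors force a homomorphism to map links to links, and chains to chains in the same order. The point chain indexed by $\nu$ thus maps to the point chain at some $g'(\nu)\in\Omega^j$.

All nodes in the image of the path of $(\nu,i)$ have base point $g'(\nu)$ and a common value $u_i(\nu)$. The tags on this path spell the name of the orbit of $(\gamma_i,\nu_i)$. So the image ends in a flag whose curve has direction $a_i$.

Curve chains map to curve chains. Therefore, when only $\nu_i$ varies, only coordinate $i$ of $g'(\nu)$ changes, and it traces a curve of direction $a_i$. As this holds for every $i$, coordinate $i$ depends on $\nu_i$ alone. Thus $g'(\nu)=(\gamma'_1(\nu_1),\dots,\gamma'_j(\nu_j))$ with $\operatorname{dir}\gamma'_i=a_i$.

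Along each image chain, the values $u$ sum to the target. By (1),
$$\theta_a=\sum_\nu b_\theta(g'(\nu))=\sum_{i=1}^j\sum_\nu u_i(\nu)=0.\qquad∎$$

## C The Proof of Lemma 5.3

**A group of isomorphisms.** Let $\mathcal C_i$ be the space of functions $\Omega^j\to\mathbb F_2$ that belong to $\mathcal C$ in coordinate $i$ whenever the other coordinates are fixed. Put
$$Y=\mathcal C_1\times\dots\times\mathcal C_j,\qquad I=\mathcal C_1+\dots+\mathcal C_j.$$
For $y\in Y$ and a location $z=(i,f,g')$, let $y(z)$ be the value of $y_i$ at the base point of $z$. Let $y$ act by
$$(z,u,\sigma)\mapsto\Big(z,\ u+y(z),\ \sigma+\sum_{z'\text{ before }z\text{ in its chain}}y(z')\Big).$$
This preserves both adjacency rules. The sum of $y(z)$ is zero along a curve chain, and is $\sum_i y_i(g)$ along the point chain at $g$. So $y$ is an isomorphism from $Z_b$ to $Z_{b+\sum_i y_i}$.

An element $h\in U^j$ acts by $(z,u,\sigma)\mapsto(hz,u,\sigma)$. This is an isomorphism from $Z_b$ to $Z_{b\circ h^{-1}}$.

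Both kinds of maps preserve colors and extend to the gadgets. They generate a group $\Gamma=Y\rtimes U^j$. It acts on the functions $b$ as just described, and each $\psi\in\Gamma$ gives an isomorphism $X_b\to X_{\psi b}$.

**Corrections that fix a tuple.** Let $M=\mathbb F_2^\Omega/\mathcal C$. Consider the natural map
$$\Phi:\mathbb F_2^{\Omega^j}=(\mathbb F_2^\Omega)^{\otimes j}\to M^{\otimes j}.$$
The kernel of a tensor product of surjective linear maps is the sum of the spaces obtained by replacing one factor with its kernel. Hence $\ker\Phi=I$. By properties 1 and 2, $U$ fixes the class of each $\varphi_a$ in $M$. It follows that
$$\psi b_\theta+b_\theta\in I\qquad\text{for all }\psi\in\Gamma.\tag{4}$$

For a set $P\subseteq\Omega^j$, its *cross* is the set of points that share at least one coordinate with some point of $P$. Let $W(P)$ be the space of functions that vanish on the cross. Then $W(P)=W_1\otimes\dots\otimes W_j$, where $W_i$ consists of the functions on $\Omega$ that vanish on the $i$-th coordinates of $P$.

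Suppose $|P|\le\Delta$. By property 3, each $W_i$ maps onto $M$. Applying the same fact about tensor products gives
$$\Phi(W(P))=M^{\otimes j},\qquad I\cap W(P)=\sum_i\big(\mathcal C_i\cap W(P)\big).\tag{5}$$

If $y\in Y$ has all components in $W(P)$, then $y$ fixes every node with base point in $P$. Indeed, all locations in a point chain have the same base point. The base points in a curve chain share $j-1\ge1$ coordinates. So every value of $y$ used at such a node is taken on the cross of $P$.

**The classes.** Write $P(\vec x)$ for the set of base points of a tuple. For tuples $\vec x$ in $X_b$ and $\vec x'$ in $X_{b'}$, write $(b,\vec x)\sim(b',\vec x')$ if some $\psi\in\Gamma$ satisfies
$$\psi\vec x=\vec x',\qquad \psi b+b'\in W(P(\vec x')).$$
If two functions agree on the cross of a tuple, their images under an element of $\Gamma$ agree on the cross of the image tuple. So $\sim$ is an equivalence relation.

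Equivalence passes to corresponding tuples formed from the entries. Equivalent tuples also have the same equalities and adjacencies, because the adjacency rules do not depend on $b$. All empty tuples are equivalent. The classes in the lemma are the classes of $q$-tuples, restricted to the functions $b_\theta$.

**Extension.** Suppose $(b,\vec x)\sim(b',\vec x')$ and the tuples have length less than $\Delta$. We claim that there is a bijection $F:V(X_b)\to V(X_{b'})$ such that
$$(b,\vec x\,x)\sim(b',\vec x'\,F(x))\qquad\text{for every node }x.\tag{6}$$

Let $\psi$ witness the equivalence, and let $h$ be its component in $U^j$. Put $P=P(\vec x')$ and $\rho=\psi b+b'\in W(P)$.

Fix a location $z$, and obtain $P'$ by adding the base point of $hz$ to $P$. By the first part of (5), there is $\rho'\in W(P')\subseteq W(P)$ with $\Phi(\rho')=\Phi(\rho)$. By the second part, $\rho+\rho'=\sum_i y_i$ with $y_i\in\mathcal C_i\cap W(P)$.

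The element $\psi_z=y\psi$ maps $\vec x$ to $\vec x'$ and satisfies $\psi_zb+b'=\rho'$. In particular, $\psi_zb$ and $b'$ agree at the base point of $hz$. So $\psi_z$ maps the nodes of $X_b$ at $z$ bijectively onto the nodes of $X_{b'}$ at $hz$.

Define $F$ to be $\psi_z$ on the nodes at $z$. Since $h$ permutes the locations, $F$ is a bijection, and the elements $\psi_z$ witness (6).

**Part 1.** Applying (6) $q$ times from the empty tuple shows that every class meets every $X_\theta$.

Suppose $\psi$ witnesses $(b_\theta,\vec x)\sim(b_\theta,\vec x')$. By (4) and (5), we have $\psi b_\theta+b_\theta=\sum_i y_i$ with $y_i\in\mathcal C_i\cap W(P(\vec x'))$. Then $y\psi$ is an automorphism of $X_\theta$ that maps $\vec x$ to $\vec x'$.

**Part 2.** Suppose the two tables agree. Equivalent $m$-tuples of the two graphs then have the same initial color.

Assume that equivalent $m$-tuples have the same color in some iteration. Take two such tuples, delete their $i$-th entries, and apply (6). The bijection shows that their $i$-th multisets agree. By induction, equivalent tuples have the same color in every iteration.

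Applying (6) $m$ times from the empty tuple gives a bijection between the $m$-tuples of the two graphs that respects equivalence. Hence all color histograms agree.

**Part 3.** Every class meets $X_0$, the graph with $b=0$. The group $U^j$ acts on $X_0$ by automorphisms, and tuples in the same orbit are equivalent.

By property 4, there are at most $\kappa^j$ orbits on $q$-tuples of base points. At most $R^q$ tuples of nodes lie over each such tuple. This gives the first bound.

There are at most $R$ orbits on nodes, and each node has at most three neighbors. So there are at most $4R$ orbits on pairs of equal or adjacent nodes. Equivalence preserves equality and adjacency, which gives the second bound. ∎

## D The Proof of Theorem 4.2

**Choice of parameters.** We may assume $\varepsilon<1$. Fix integers $\lambda\ge\max(A+1,4/\varepsilon)$ and $t\ge4q/\varepsilon$, and put $w=q^{t-1}$. Then fix $j\ge2$ so large that
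$$\frac{j(1-\varepsilon/2)-qw}{j+w+1}>1-\varepsilon.\tag{7}$$

For an integer $r$, put $Q=2^{\lceil\lambda\log r\rceil}$ and $v=\log|\Omega|=rt\log Q$. Choose the largest $r$ with $(j+w+1)v\le\log n$. The ratio of consecutive values of $v$ tends to 1. Therefore
$$\log n=(j+w+1+o(1))\,v,\qquad r=\Theta(\log n/\log\log n).$$

**Sizes.** We have $D=O(\log n)$ and $Q,T=O((\log n)^\lambda)$. Since $\Delta=\Theta(r^\lambda)$ and $\lambda>A$, we also have $m\le\Delta$ for large $n$. By (3), every $S_a^\sharp$ has at most $(\log n)^C$ nodes, where $C=\lambda(j+1)+2$.

Property 5 and $N\le|\Omega|$ give $|\mathcal L|/|\Omega|\le|\Omega|^w$. Also $N\ge(\Delta/(rt))^{rt-1}$. Using (2) and the definition of $\kappa$, we obtain
$$\log R\le(w+o(1))v,\qquad \log\kappa=(q/t+o(1))v,\qquad \log N\ge(1-1/\lambda-o(1))v.\tag{8}$$
In particular $|\Omega|^jR\le n$, so every $X_\theta$ belongs to $\mathcal G_n$.

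**The information bound.** Choose $\theta$ uniformly at random and independently of the scheme's random choice $\zeta$. Let $E$ be the table of $X_\theta$. By Lemma 5.3, $E$ has at most $\kappa^jR^qB$ bits, and the output of every model in the scheme is a function of $(\zeta,E)$.

By Lemma 5.2, the model for $S_a^\sharp$ predicts $\theta_a$ with probability at least $2/3$. Let $H$ denote Shannon entropy. The binary entropy of $1/3$ is less than $12/13$, so Fano's inequality gives $H(\theta_a\mid\zeta,E)\le12/13$. Hence
$$N^j=H(\theta\mid\zeta)\le H(E\mid\zeta)+\sum_aH(\theta_a\mid\zeta,E)\le\kappa^jR^qB+\tfrac{12}{13}N^j.$$
Thus $B\ge N^j/(13\kappa^jR^q)$. By (8),
$$\log B\ge\big(j(1-1/\lambda-q/t)-qw-o(1)\big)v.$$
Since $1/\lambda+q/t\le\varepsilon/2$, inequality (7) gives $\log B\ge(1-\varepsilon)\log n$ for large $n$. ∎

## E The Proof of Theorem 4.4

Use the construction with
$$q=j=2,\qquad t=1,\qquad Q=m+1,\qquad r=\left\lfloor\frac{\log n}{4\log Q}\right\rfloor.$$
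Then $w=1$, $\Delta=m$, $N=\binom{r-1+m}{m}$ and $D=O(\log n)$. By (2) and property 5,
$$R=O\big(NQ(Q+\log n)\log n\big).\tag{9}$$
Since $N\le|\Omega|\le n^{1/4}$ and $Q$ is at most polylogarithmic, all the graphs $X_\theta$ belong to $\mathcal G_n$ for large $n$.

**A slightly higher order distinguishes the graphs.** We use two standard results.

- Graphs that differ on a first-order sentence with $p\ge2$ variables are distinguished by $p$-WL [20].
- For a fixed colored graph of treewidth less than $p$, the existence of a color-preserving homomorphism from it is expressible with $p$ variables [28].

For $j=2$, the graph $S_a$ consists of one path for each $(\nu_1,\nu_2)\in[Q]^2$, formed by the paths of $(\nu,1)$ and $(\nu,2)$. Its first end is joined to the first end of the path for $(\nu_1+1,\nu_2)$. Its second end is joined to the second end of the path for $(\nu_1,\nu_2+1)$.

Sweep these paths in lexicographic order. Keep the latest first end for each value of $\nu_2$, the latest second end, and two consecutive nodes of the current path. This is a path decomposition with bags of size at most $Q+3$. By Lemma 5.2, the statement $\theta_a=0$ is therefore expressible on $Z_{b_\theta}$ with $Q+3$ variables.

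We translate this sentence to $X_\theta$. The last triangle of a spine is its only triangle with two nodes of degree 2. Represent each gadget by the third node of that triangle.

A node lies in triangle $p$ of the gadget represented by $x$ exactly when it is reachable from $x$, through nodes in triangles, by crossing $2T+1-p$ edges that lie in no triangle, and no fewer. By reusing variables along the walk, this condition takes a bounded number of variables, independent of $T$ and $p$.

The color of a gadget is given by the position of its leaf. Two gadgets are adjacent exactly when they have adjacent ports. So colors and adjacency are also definable with a bounded number of variables.

Hence, for an absolute constant $c$, the statement $\theta_a=0$ is expressible on $X_\theta$ with $m+c$ variables. It follows that $(m+c)$-WL distinguishes all $2^{N^2}$ graphs $X_\theta$.

**The length of the embedding.** By the hypothesis and Lemma 5.3, these graphs have distinct tables. An edge embedding is zero outside a fixed set of at most $4R$ classes. Thus $4RB\ge N^2$, and (9) gives
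$$B=\Omega\left(\frac{N}{Q(Q+\log n)\log n}\right).$$

If $m$ is fixed, then $N=\Theta((\log n)^m)$. This proves part 1.

In part 2, we have $m/r\ge m/\log n\ge m^{\eta/(1+\eta)}$. Since $N\ge(m/r)^{r-1}$,
$$\log N\ge(r-1)\frac{\eta}{1+\eta}\log m=\left(\frac{\eta}{4(1+\eta)}-o(1)\right)\log n.$$
The denominator in the bound on $B$ is polylogarithmic, so part 2 follows. ∎

## F Limitations

The bounds are asymptotic and hold in the worst case. They do not limit performance on a particular dataset or on a fixed list of substructures.

Length is measured in bits, so real-valued embeddings are covered only at finite precision. Exact equivariance is essential. Random node identifiers, which are equivariant only in distribution, fall outside the model.

We do not determine the best exponent $C$ in Theorem 4.2. We also leave open whether a polylogarithmic-length embedding can give an MPNN the full distinguishing power of a fixed-order subgraph GNN.
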